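# Depth and the Order of the Loss Determine the Dynamic Universality Class of Double Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near the interpolation threshold, the generalization error of linear regression obeys a dynamic scaling law with exponents $\sigma=1$ and $\phi=2$. The same law was recently found in random feature models. In both cases the training dynamics is linear. Here we prove a scaling law for nonlinear, nonconvex training. The student has $L$ trainable linear layers and a nonlinear output unit, and its loss vanishes to order $p>1$ at a perfect fit. We find $\sigma=1$ and $\phi=p/2+1/L$. The scaling functions depend only on $p$ and $L$, and all other features of the model enter through two explicit constants. The known law is the case $p=2$, $L=1$. The proof applies directly to the finite system, for training times up to $o(N^\phi)$ with $N$ samples.

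---

A model with just enough parameters to fit noisy data generalizes badly, although smaller and larger models can both do well [1]. Near this interpolation threshold, learning also becomes slow [2,3]. Li and Goldenfeld [4] combined the two effects into one scaling law. For linear regression with $d=\alpha N$ weights, $N$ samples and noise variance $D$, their dynamical mean-field theory (DMFT) gives

$$\varepsilon_g(t)\approx\frac{D}{|1-\alpha|^{\sigma}}\,F\!\left(\frac{|1-\alpha|^{\phi}t}{4}\right),\qquad \sigma=1,\quad\phi=2,\tag{1}$$

with an explicit function $F$. They suggested that other architectures and nonlinearities might define other universality classes. They later showed, again by DMFT, that random feature models belong to the class of Eq. (1) [5]. Those models have frozen features and a squared loss, so their training dynamics is linear and can be solved spectrally [6].

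Less is known when the dynamics is nonlinear. The end point of training is well understood for convex losses [7,8]. DMFT equations have been derived for general losses [9] and for deep and diagonal linear networks [10,11]. They describe the limit $N\to\infty$ at fixed time, whereas the critical time scale diverges. Closest to our result on depth is the work of Watanabe, Karakida and Teramae [12]. Using a change of time, they proved that depth alters the decay exponent of the loss for linear networks started from small weights. At task exponent $1/2$ their formula gives $L/(L+1)$, which agrees with our $1/\phi$ at $p=2$. We know of no earlier determination of the double descent scaling function for nonlinear training dynamics.

In this Letter we determine it, with proof, for a two-parameter family of universality classes. Equation (1) survives nonlinear outputs, robust losses and nonlinear teachers. It fails when a second trainable layer is added, or when the loss is not quadratic at its minimum. The limiting equation is analyzed in the End Matter, and convergence to it is proved in the Supplemental Material.

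*Networks, data and training.*— The $N$ samples are independent, with inputs $x\sim\mathcal N(0,I_d)$ and labels $y=g(z)$. The teacher field $z$ is a fixed function of $k$ coordinates of $x$ and of independent noise with a fixed law. Here $k$ is fixed, and any $k$ orthonormal directions would do. We assume that $z$ has finite moments of all orders and that

$$D=\min_\beta\mathbb E(z-\beta\cdot x)^2>0 .$$

The student predicts $\hat y=g(w\cdot x)$, where $w^\top=\theta_L\cdots\theta_1$ is a product of $L$ matrices with fixed hidden width $n$. All layers follow the gradient flow

$$\dot\theta=-\nabla_\theta f,\qquad f=\frac1N\sum_{\mu=1}^N\ell_0(\hat y^\mu-y^\mu).\tag{2}$$

The generalization error is $\varepsilon_g=\mathbb E(\hat y-y)^2$ on a new sample. We put $\alpha=d/N$, write $|\cdot|$ for Euclidean and Frobenius norms, and make three assumptions.

**(A1)** The function $g$ is $C^1$, $g'>0$, and $g'$ has limits $g_\pm\in(0,\infty)$ at $\pm\infty$.

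**(A2)** The loss $\ell_0$ is $C^1$, and $\ell_0'(s)\sim|s|^{p-1}\operatorname{sgn}s$ as $s\to0$ for some $p>1$. For positive constants $c,C$ and all $s$,
$$\ell_0(s)\ge c\min(|s|^p,|s|),\qquad c\,\ell_0(s)\le s\ell_0'(s)\le C\ell_0(s).$$

**(A3)** The initial weights are deterministic, with $|\theta(0)|$ bounded in $N$. If $L\ge2$, there are fixed $b_1<b_0$ such that $|\theta_1(0)|\le b_1$, $|\theta_L(0)|=b_0$, and each intermediate layer is $b_0$ times an orthogonal matrix.

The squared, Huber, $\log\cosh$ and $|s|^p/p$ losses all satisfy (A2). Convexity is not assumed. Solutions of Eq. (2) exist for all time, since $\int|\dot\theta|^2dt$ is at most the initial loss. If they are not unique, our results hold for any measurable choice.

The model of Ref. [4] has $L=1$, $g(s)=s$, $\ell_0(s)=s^2/2$ and a linear teacher. Its sampling rate $\gamma$ only rescales time: our $t$ is its $\gamma t/\alpha$.

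*Effective dynamics of the soft modes.*— Let $\epsilon$ be small, with $(1-\alpha)/\epsilon\to a$. The modes that matter are the eigenvectors of the data Gram matrix with eigenvalues $\epsilon^2\lambda$, where $\lambda=O(1)$. Their limiting density is

$$\nu_a(d\lambda)=a_+\delta_0(d\lambda)+\frac{\sqrt{(4\lambda-a^2)_+}}{2\pi\lambda}\,d\lambda,\qquad a_+=\max(a,0).\tag{3}$$

Let $\mathcal H=L^2(\nu_a)$, and let $\mathcal H_+$ be the subspace of functions vanishing at $\lambda=0$. The effective equation for $V(\tau)\in\mathcal H_+$ is

$$\dot V=-\|V\|^{L-1}\|R\|^{p-2}\sqrt\lambda\,R,\qquad R=\sqrt\lambda\,W-1,\qquad W=\|V\|^{L-1}V.\tag{4}$$

The right side is zero when $R=0$. The fields $V$, $W$ and $R$ represent the first layer, the end-to-end weights and the residual.

By a *solution* we mean a continuous path with $V(0)=0$ that is locally absolutely continuous on $(0,\infty)$ and satisfies Eq. (4) almost everywhere. We also require that $\int_0^1\|R\|^pd\tau<\infty$ and that $\|R\|$ be bounded on $[\tau_0,\infty)$ for each $\tau_0>0$.

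*Universal scaling of the generalization error.*— Let $G$ be a standard Gaussian variable and $q=p/(p-1)$. Define

$$\phi=\frac p2+\frac1L,\qquad A=D\,\frac{g_+^2+g_-^2}{2},\qquad \omega=\frac{D^{p/2-1/L}}{\big(\mathbb E|G|^q\;\mathbb E\,g'(z)^{-q}\big)^{p-1}} .\tag{5}$$

**Theorem 1.** *For each $a\in\mathbb R$, Eq. (4) has exactly one solution. Put $\mathcal E_a(\tau)=\|W(\tau)\|^2$. Assume (A1)–(A3), and let $N\to\infty$ with $\epsilon\to0$, $N\epsilon\to\infty$ and $(1-\alpha)/\epsilon\to a$. Then for every $T<\infty$,*

$$\sup_{0\le\tau\le T}\Big|\epsilon\,\varepsilon_g\Big(\frac{\tau}{\omega\epsilon^{\phi}}\Big)-A\,\mathcal E_a(\tau)\Big|\longrightarrow0\quad\text{in probability.}$$

Taking $\epsilon=|1-\alpha|$ and writing $F_\pm=\mathcal E_{\pm1}$ gives the data collapse

$$\boxed{\;\varepsilon_g(t)\approx\frac{A}{|1-\alpha|}\,F_\pm\big(\omega\,|1-\alpha|^{p/2+1/L}\,t\big)\;}\tag{6}$$

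where $\pm$ is the sign of $1-\alpha$. The functions $F_\pm$ depend only on $p$ and $L$. The condition $N\epsilon\to\infty$ says that the number of soft modes diverges, and it may do so arbitrarily slowly.

**Theorem 2.** *(i) $F_\pm(\tau)\to1$ as $\tau\to\infty$.*

*(ii) $\mathcal E_0(\tau)=(c_{p,L}\tau)^{1/\phi}$, with $c_{p,L}$ given in Eq. (11). Moreover $F_\pm(\tau)\sim\mathcal E_0(\tau)$ as $\tau\to0$.*

*(iii) For $L=1$ and $a=\pm1$ we have $F_\pm(\tau)=F(x)$, where*

$$\tau=4\int_0^x\big[a_++\varrho(2x')\big]^{1-p/2}dx',\qquad \varrho(x)=\frac12\Big(\frac{e^{-x}}{\sqrt{\pi x}}-\operatorname{erfc}\sqrt x\Big),\tag{7}$$

*and $F$ is the function found in Ref. [4],*

$$F(x)=(2+4x)\operatorname{erf}\sqrt x-(1+4x)\operatorname{erf}\sqrt{2x}+2\sqrt{x/\pi}\,\big(2e^{-x}-\sqrt2\,e^{-2x}\big).\tag{8}$$

*If $p<2$ and $a=-1$, the integral in Eq. (7) converges at $x=\infty$, and $F_-=1$ from that time on.*

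For $p=2$ and $L=1$, Eq. (7) gives $x=\tau/4$. This proves Eq. (1) and extends it, with the constants $A$ and $\omega$, to every nonlinear neuron and locally quadratic loss in our class.

Taking $\epsilon=(\omega t)^{-1/\phi}$ gives the growth law at the threshold,

$$\varepsilon_g(t)=(1+o_{\mathbb P}(1))\,A\,(c_{p,L}\,\omega t)^{1/\phi}\qquad\text{for }1\ll t\ll\min\big(N,|1-\alpha|^{-1}\big)^{\phi}.\tag{9}$$

Thus the $t^{1/2}$ growth of linear regression becomes $t^{2/3}$ with a second layer, and $t^{1/3}$ with a quartic loss.

The symmetry of Eq. (1) across the threshold also depends on the loss. For $p=2$, Eq. (4) does not see the atom of $\nu_a$, so $F_+=F_-$ at every depth. For $p\ne2$ and $L=1$, Eq. (7) shows that $F_+\ne F_-$.

*Physical origin of the exponent.*— The value of $\phi$ has a simple heuristic explanation. In the critical regime the residuals have size $\epsilon^{1/2}$, and $|w|$ has size $\epsilon^{-1/2}$. The relaxation rate of a soft mode is the product of its eigenvalue $\epsilon^2$, the curvature $\epsilon^{(p-2)/2}$ of the loss, and the gain $|w|^{2-2/L}$ of the other layers. This product is $\epsilon^\phi$.

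A single curvature suffices because the soft modes span a random subspace of small relative dimension. As in Dvoretzky's theorem [13], every vector in such a subspace has nearly Gaussian entries. This applies in particular to the forces exerted by the samples, however they depend on the history of training.

*Discussion.*— Depth and the order of the loss are relevant at the interpolation threshold. The output nonlinearity, the tails of the loss, the teacher, the width and the initialization are irrelevant. The situation resembles the long-time behavior of nonlinear diffusion equations [14].

The proof borrows the conservation laws of linear networks [15], their description as a mirror flow after a change of time [16], and the Brezis–Ekeland–Nayroles method for passing to limits in gradient flows [17,18]. The new steps are bounds on the training trajectory that hold across all scales, and a Fenchel inequality for the soft modes that needs no convexity.

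Our results concern unregularized gradient flow, isotropic Gaussian inputs and linear hidden layers. The limit in Theorem 2(i) is taken after the scaling limit. Finite learning rates and the fluctuation–dissipation relation of the nonlinear dynamics are not treated here.

---

## End Matter

Here we prove uniqueness for Eq. (4) and then prove Theorem 2. Existence follows from Sec. IV of the Supplemental Material. We write $\Gamma=\|V\|^{L-1}$.

The substitution $\lambda=a^2/4+\xi^2$ gives, for $y>0$,

$$\int\frac{\nu_a(d\lambda)}{\lambda+y^2}=\frac{a+\sqrt{a^2+4y^2}}{2y^2},\qquad\int_{\lambda>0}\frac{\nu_a(d\lambda)}{\lambda}=\frac1{|a|}.\tag{10}$$

By Fatou's lemma, $W\mapsto\|\sqrt\lambda W-1\|$ is lower semicontinuous. It is infinite at $W=0$, since $\nu_a$ has infinite mass. Hence every solution has $\|R\|\to\infty$ as $\tau\to0$, and has $\|V\|$ bounded away from zero on each $[\tau_0,\infty)$.

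*Long-time limit.*— Let $a\neq0$ and $W^*=\lambda^{-1/2}1_{\lambda>0}$. Put

$$\mathcal D=\frac{\|V\|^{L+1}}{L+1}-\langle V,W^*\rangle,\qquad Z=\|\sqrt\lambda\,(W-W^*)\|^2.$$

The function $\mathcal D$ is minimal exactly when $W=W^*$. Since $\|R\|^2=a_++Z$, Eq. (4) gives

$$\dot{\mathcal D}=\langle W-W^*,\dot V\rangle=-\Gamma\,(a_++Z)^{p/2-1}Z\le0 .$$

As $\mathcal D$ is bounded below, $Z\to0$ along a sequence of times tending to infinity. The spectral gap gives $Z\ge a^2\|W-W^*\|^2/4$, so $\mathcal D$ decreases to its minimum. The bound $\mathcal D\ge\|V\|^{L+1}/(L+1)-\|V\|\|W^*\|$ then forces $\|W\|^2\to\|W^*\|^2=1/|a|$. This proves Theorem 2(i).

*Uniqueness.*— Let $\tau_*\in(0,\infty]$ be the first zero of $R$. If $\tau_*$ is finite, then $a<0$ and $W(\tau_*)=W^*$. The solution is then constant after $\tau_*$, because $\mathcal D$ cannot increase.

On $[0,\tau_*)$ define

$$s=\int_0^\tau\Gamma\|R\|^{p-2}d\tau',\qquad m=-\int_0^\tau\Gamma\|R\|^{p-2}R\,d\tau' .$$

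Both integrals converge, because $\|R\|\ge1$ near $0$ and $\|R\|^p$ is integrable there. On compact subsets of $(0,\tau_*)$, the rate $ds/d\tau$ is bounded above and below. Thus $dm/ds=-R$. Also $V=\sqrt\lambda\,m$, since multiplication by $\sqrt\lambda$ is a closed operator.

For two solutions, compared at equal values of $s$,

$$\frac12\frac{d}{ds}\|m-\tilde m\|^2=-\langle V-\tilde V,W-\tilde W\rangle\le0,$$

because $W$ is the gradient of the convex function $\|V\|^{L+1}/(L+1)$. So they agree on their common range of $s$. Their clocks $\tau=\int ds/(\Gamma\|R\|^{p-2})$ agree there too. The solutions therefore coincide up to the first zero of $R$, and hence for all time.

*Self-similar solution at the threshold.*— Put $b=(L-1)/(4L)$ and $\Psi(y)=\int_0^1e^{-y(1-x)}x^{-b}dx$. Define

$$I_1=\frac1\pi\int_0^\infty\!\sqrt y\,\Psi^2dy,\qquad I_2=\frac1\pi\int_0^\infty\frac{(1-y\Psi)^2}{\sqrt y}dy,\qquad c_{p,L}=\frac\phi2\,I_1^{p/2+1}I_2^{p/2-1}.\tag{11}$$

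The integrals converge because $y\Psi(y)=1+O(1/y)$ at infinity.

For $a=0$, try $W=\sqrt\lambda\,\vartheta\,\Psi(\lambda\vartheta)$ with an increasing function $\vartheta(\tau)$. Then $\|W\|^2=I_1\vartheta^{1/2}$, $\|R\|^2=I_2\vartheta^{-1/2}$ and $\Gamma=I_1^{2b}\vartheta^b$. Moreover,

$$V=I_1^{-2b}\sqrt\lambda\int_0^\vartheta e^{-\lambda(\vartheta-x)}x^{-b}dx,\qquad \frac{dV}{d\vartheta}=-\frac{\sqrt\lambda\,R}{\Gamma}.$$

Equation (4) therefore holds if

$$\dot\vartheta=\Gamma^2\|R\|^{p-2}=I_1^{1-1/L}I_2^{p/2-1}\vartheta^{1-\phi/2}.$$

Integrating from $\vartheta(0)=0$ gives $\|W\|^2=(c_{p,L}\tau)^{1/\phi}$. Also $\|R\|^p\propto\tau^{-p/(2\phi)}$, which is integrable at $0$ since $p<2\phi$. So this path is the solution.

Replacing $\epsilon$ by $|a|\epsilon$ in Theorem 1 shows that $\mathcal E_a(\tau)=|a|^{-1}F_\pm(|a|^\phi\tau)$. To finish the proof of Theorem 2(ii), it remains to show that $\mathcal E_{a_i}(1)\to\mathcal E_0(1)$ when $a_i\to0$.

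Take $\epsilon=N^{-1/2}$ and $d=\lfloor N-a_i\sqrt N\rfloor$. Choose $N_i\to\infty$ so that the rescaled error at $\tau=1$ is within $1/i$ of $A\mathcal E_{a_i}(1)$ with probability at least $1-1/i$. This diagonal sequence satisfies the hypotheses of Theorem 1 with $a=0$, which gives the claim.

*Scaling functions for one layer.*— For $L=1$ and $a=\pm1$, take $W=(1-e^{-4\lambda x})/\sqrt\lambda$, so that $R=-e^{-4\lambda x}$. Equation (4) becomes $4\dot x=\|R\|^{p-2}$.

We have $\int_{\lambda>0}e^{-4\lambda x}d\nu_a=\varrho(x)$, since both sides vanish at infinity and have derivative $-e^{-x}/(4\sqrt\pi\,x^{3/2})$. Hence $\|R\|^2=a_++\varrho(2x)$, which gives Eq. (7). The integral $\int\|R\|^pd\tau=4\int\|R\|^2dx$ converges at $0$, as required.

One more integration gives

$$\mathcal G(x):=\int_{\lambda>0}\frac{1-e^{-4\lambda x}}{\lambda}\,d\nu_a=(1+2x)\operatorname{erf}\sqrt x-2x+2\sqrt{x/\pi}\,e^{-x}.$$

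Then $\|W\|^2=2\mathcal G(x)-\mathcal G(2x)$, which is Eq. (8). If $p<2$ and $a=-1$, the exponential decay of $\varrho$ shows that $W$ reaches $W^*$ at a finite time. This proves Theorem 2(iii).

---

# Supplemental Material

This supplement proves the existence and convergence statements of Theorem 1. The positive constants $c,C$ may depend on the model and on $\sup|1-\alpha|/\epsilon$. They do not depend on $N$, on time, or on the scale $\eta$ used below. "With high probability" means with probability tending to one.

## I. Normalization and Properties of the Loss

On $\mathbb R^N$ we use $\langle u,v\rangle=N^{-1}\sum u_\mu v_\mu$, $\|u\|_j^j=N^{-1}\sum|u_\mu|^j$ and $\|u\|=\|u\|_2$. The data matrix $X:\mathbb R^d\to\mathbb R^N$ then has adjoint $X^*=X^\top/N$. We also write $z$ for the vector of teacher fields. Define

$$\ell(r,z)=\ell_0\big(g(z+r)-g(z)\big),\qquad\psi=\partial_r\ell .$$

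With residuals $r=Xw-z$ and forces $u_\mu=\psi(r_\mu,z_\mu)$, the gradient of $f$ with respect to $w$ is $\nabla f=X^*u$.

By (A1), $g'$ is uniformly continuous and lies between two positive constants. So (A2) gives, uniformly in $z$,

$$\psi=\kappa(z)|r|^{p-1}\operatorname{sgn}(r)\,(1+o(1))\quad(r\to0),\qquad\kappa=(g')^p,\tag{S1}$$

$$c\ell\le r\psi\le C\ell,\qquad c\min(|r|^p,|r|)\le\ell\le C(|r|^p+|r|^{\bar p}),\tag{S2}$$

for some $\bar p\ge p$. The last bound comes from integrating $s\ell_0'\le C\ell_0$.

For all real $r,h$ and $j\ge1$, it follows that

$$|\psi(r,z)h|\le\tfrac12r\psi(r,z)+C(|h|^p+|h|^{\bar p}),\tag{S3}$$

$$|rh|\le C\ell(r,z)+|h|^q+|r||h|^j .\tag{S4}$$

For (S3), treat $|h|\le|r|/2$ and $|r|<2|h|$ separately. For (S4), use Young's inequality if $|r|\le1$, and otherwise treat $|h|\le1$ and $|h|>1$ separately.

As $|w|\to\infty$, (A1) gives $\varepsilon_g\sim(g_+^2+g_-^2)|w|^2/2$. Also $\varepsilon_g$ is bounded when $|w|$ is bounded. So it suffices to study $|w|^2$.

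Divide $z$ and $w$ by $\sqrt D$, divide each layer by $D^{1/(2L)}$, and multiply $t$ by $\omega$. This replaces $\ell$ by $\omega^{-1}D^{-1/L}\ell(\sqrt Dr,\sqrt Dz)$. Properties (S1)–(S4) persist, with $\kappa$ multiplied by a constant. By Eq. (5), we now have

$$D=1,\qquad\mathbb E\,\kappa(z)^{1-q}\;\mathbb E|G|^q=1.\tag{S5}$$

In these units, we must prove that $\epsilon|w(\tau\epsilon^{-\phi})|^2\to\mathcal E_a(\tau)$ locally uniformly, in probability.

## II. Soft Modes of the Data

Write $X=[X_0,Y]$, where $X_0$ holds the $k$ columns used by the teacher. Then $Y$ is independent of $(X_0,z)$. Put $K=XX^*$ and $K'=YY^*$.

Let $\Pi$ project onto the span of $z$ and the columns of $X_0$. The Gram matrix of these $k+1$ vectors has a positive definite limit, because $D>0$. By the law of large numbers, for each fixed $j$ and with high probability,

$$\|\Pi v\|_j\le C_j\|\Pi v\|\quad\text{for all }v.\tag{S6}$$

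We call $\eta\le1$ *dyadic* if $\eta=2^i\epsilon$ for an integer $i\ge0$.

### A. Spectral weight

The first lemma is a local Marchenko–Pastur law at the hard edge, of a known type [19]. We include a short proof of the version needed here.

**Lemma 1.** *For $\eta\in[\epsilon,1]$, let $Q=(K'+\eta^2)^{-1}$ and $M=\eta N^{-1}\operatorname{tr}Q$. Put $b=[1-(d-k)/N]/\eta-\eta$ and $M_*=(b+\sqrt{b^2+4})/2$. For large $N$,*
$$\mathbb E(M-M_*)^2\le C(N\eta)^{-2}.$$

*Proof.* We have $|b|\le C$, so $c\le M_*\le C$. Let $\Phi=M^2-bM-1$, and regard $Z=QY/N^2$ as a vector field in the variable $Y$. Differentiation gives

$$Y\cdot Z=1-\eta M,\qquad Z\cdot\nabla M=-2\eta N^{-3}\operatorname{tr}Q^3K',$$

$$\operatorname{div}Z=N^{-2}\big[(d-k)\operatorname{tr}Q-\operatorname{tr}Q\operatorname{tr}QK'-\operatorname{tr}Q^2K'\big].$$

Therefore $Y\cdot Z-\operatorname{div}Z=-\Phi+N^{-2}\operatorname{tr}Q^2K'$.

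Gaussian integration by parts gives $\mathbb E[\Phi\,(Y\cdot Z-\operatorname{div}Z)]=\mathbb E[Z\cdot\nabla\Phi]$. Since $\operatorname{tr}Q^2K'\le NM/\eta$ and $\operatorname{tr}Q^3K'\le NM/\eta^3$,

$$\mathbb E\Phi^2\le\frac{\mathbb E[|\Phi|M]}{N\eta}+\frac{2\,\mathbb E[|2M-b|M]}{(N\eta)^2}\le\frac12\mathbb E\Phi^2+\frac{C(1+\mathbb EM^2)}{(N\eta)^2}.$$

Now $M^2\le C(1+\Phi^2)$ and $N\eta\ge N\epsilon\to\infty$, so $\mathbb E\Phi^2\le C(N\eta)^{-2}$. Finally, $|\Phi|=|M-M_*|(M+1/M_*)\ge c|M-M_*|$. ∎

**Lemma 2.** *Let $S(\eta)=\langle z,(K+\eta^2)^{-1}z\rangle$. With high probability, $c\le\eta S(\eta)\le C$ for all dyadic $\eta$. For fixed $y\ge1$,*
$$\epsilon S(y\epsilon)\to\int\frac{\nu_a(d\lambda)}{\lambda+y^2}\quad\text{in probability.}$$

*Proof.* Condition on $(X_0,z)$ and on the eigenvalues of $K'$. The eigenbasis of $K'$ may be taken Haar distributed. For a fixed unit vector $v$, the variable $\eta\langle v,Qv\rangle$ then has mean $M$ and variance at most $2\eta^2N^{-2}\operatorname{tr}Q^2\le2M/(N\eta)$.

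Lemma 1 and polarization give

$$\mathbb E\|\eta\,\Pi Q\Pi-M_*\Pi\|_{\rm op}^2\le C/(N\eta).$$

The sum of these bounds over dyadic $\eta$ is $O(1/(N\epsilon))$, which tends to zero.

Since $K=K'+X_0X_0^*$, the Woodbury identity gives

$$\eta S(\eta)=\min_{\beta\in\mathbb R^k}\big\{\eta|\beta|^2+\eta\langle z-X_0\beta,Q(z-X_0\beta)\rangle\big\}.$$

We have $\min_\beta\|z-X_0\beta\|^2\to D=1$, with a minimizer that converges. Hence

$$M_*-o(1)\le\eta S(\eta)\le M_*+C\eta+o(1),$$

uniformly over dyadic $\eta$, and also for $\eta=y\epsilon$. In the latter case $M_*\to(a+\sqrt{a^2+4y^2})/(2y)$, and Eq. (10) applies. ∎

### B. Gaussian statistics

**Lemma 3.** *Let $v=h(K)z$, where $h$ is a deterministic bounded Borel function that may depend on $N$. Fix a real $j\ge1$.*

*(a) The probability that (S6) holds and $\|v\|_j>C_j'\|v\|$ is $O(1/N)$, uniformly in $h$.*

*(b) Suppose that $\|v\|\to s$ and $\|\Pi v\|\to0$ in probability. Then, for bounded $\chi$,*
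$$N^{-1}\sum_\mu\chi(z_\mu)|v_\mu|^j\to s^j\,\mathbb E\chi(z)\,\mathbb E|G|^j\quad\text{in probability.}$$

*Proof.* Condition on $(X_0,z)$. If an orthogonal matrix $O$ fixes the range of $\Pi$ pointwise, then $Y\mapsto OY$ preserves the law of $Y$ and sends $v$ to $Ov$. So $v$ has the conditional law of

$$\Pi v+\|\Pi^\perp v\|\,\frac{\Pi^\perp\mathbf G}{\|\Pi^\perp\mathbf G\|},$$

where $\mathbf G$ is an independent vector of standard Gaussian entries.

By Chebyshev's inequality, $\|\mathbf G\|_j+\|\mathbf G\|\le C_j$ and $\|\Pi^\perp\mathbf G\|\ge1/2$ except with probability $O(1/N)$. Together with (S6), this gives (a).

In case (b), $\|\Pi\mathbf G\|\to0$, so the displayed vector differs from $s\mathbf G$ by $o(1)$ in $\|\cdot\|_j$. The law of large numbers finishes the proof. ∎

The next lemma covers all soft vectors at once. Its proof is Milman's argument for Dvoretzky's theorem [13].

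**Lemma 4.** *Let $\varphi(u,z)$ be Lipschitz in $u$, uniformly in $z$, with $\varphi(0,z)=0$. Given $\Lambda,\iota>0$, there is $\delta>0$ such that, with high probability,*

$$\Big|\frac1N\sum_\mu\varphi(u_\mu,z_\mu)-\mathbb E\,\varphi(\|u\|G,z)\Big|\le\iota$$

*for every $u$ with $\|u\|\le\Lambda$ and $|X^*u|\le\delta$. The expectation is over independent $G$ and $z$.*

*Proof.* Let $\mathcal V$ be the spectral subspace of $K'$ for $[0,\delta]$. By Lemma 1, with high probability,

$$\dim\mathcal V\le2\delta\operatorname{tr}(K'+\delta)^{-1}\le C\sqrt\delta\,N.$$

If $|X^*u|\le\delta$, then $\langle u,K'u\rangle\le\delta^2$, so $u$ is within $\sqrt\delta$ of $\mathcal V$. Both terms in the claim are $C$-Lipschitz for $\|\cdot\|$. It therefore suffices to treat an $\iota'$-net of the ball of radius $\Lambda$ in $\mathcal V$, where $\iota'$ is a small multiple of $\iota$. There is such a net with at most $(1+2\Lambda/\iota')^{\dim\mathcal V}$ points.

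Given $z$ and the eigenvalues of $K'$, we may take this net to be a Haar rotation of a fixed one. Each net point $u$ is then uniform on a sphere. By concentration on the sphere [20], the empirical average differs from its mean by more than $\iota'$ with probability at most $2e^{-cN\iota'^2/\Lambda^2}$. For small $\delta$, the union bound over the net tends to zero.

Writing $u=\|u\|\mathbf G/\|\mathbf G\|$ shows that the mean is within $O(N^{-1/2})$ of $N^{-1}\sum_\mu\mathbb E_G\varphi(\|u\|G,z_\mu)$. By the law of large numbers and the Lipschitz bound, this converges to its expectation uniformly in $\|u\|\le\Lambda$. ∎

Apply Lemma 4 to unit vectors with $\varphi=|u|$, and note that $\mathbb E|G|>1/2$. By homogeneity, with high probability,

$$\|u\|\le2\|u\|_1+C|X^*u|\quad\text{for all }u\in\mathbb R^N.\tag{S7}$$

## III. Bounds on the Training Trajectory

### A. The loss landscape

Consider the ridge estimator and its residual,

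$$w_\eta=X^*(K+\eta^2)^{-1}z,\qquad e_\eta=z-Xw_\eta=\eta^2(K+\eta^2)^{-1}z .$$

They satisfy $X^*e_\eta=\eta^2w_\eta$, $|w_\eta|^2\le S(\eta)$ and $\|e_\eta\|^2\le\langle z,e_\eta\rangle=\eta^2S(\eta)$.

There are $O(\log N)$ dyadic scales. By Lemmas 2 and 3(a), for each fixed $j$ and with high probability, all dyadic $\eta$ satisfy

$$|w_\eta|\le C\eta^{-1/2},\qquad\|e_\eta\|_j\le C_j\eta^{1/2},\qquad\langle z,e_\eta\rangle\ge c\eta .\tag{S8}$$

With high probability we also have $\|X\|_{\rm op}\le3$ [20], $\|z\|\le C$ and $f(w(0))\le C$. The last two bounds follow from Chebyshev's inequality. The rest of this section is deterministic on these events, and uses only finitely many values of $j$.

**Lemma 5.** *For all $\eta\in[\epsilon,1]$ and all $w$,*

$$w\cdot\nabla f\ge cf-C\eta^{p/2}-C\eta^{-1/2}|\nabla f|,\tag{S9}$$

$$|w|\le c\eta^{-1/2}\quad\Longrightarrow\quad f(w)\ge c\eta^{p/2}.\tag{S10}$$

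*Proof.* After adjusting constants, we may take $\eta$ dyadic. Since $r=X(w-w_\eta)-e_\eta$,

$$w\cdot\nabla f=\langle u,r\rangle+\langle u,e_\eta\rangle+w_\eta\cdot\nabla f.$$

Now (S2), (S3) and (S8) give (S9).

If $|w|\le c\eta^{-1/2}$ with $c$ small, then $\|r\|\le C\eta^{-1/2}$ and

$$\langle r,e_\eta\rangle=\eta^2w\cdot w_\eta-\langle z,e_\eta\rangle\le-c'\eta.$$

Average (S4) over the samples with $h=\delta\eta^{p/2-1}e_\eta$, choosing $j\ge2$ so that $j(p-1)\ge p+1$. By (S8) and the Cauchy–Schwarz inequality,

$$c'\delta\,\eta^{p/2}\le Cf+C(\delta^q+\delta^j)\eta^{p/2}.$$

A small fixed $\delta$ gives (S10). ∎

### B. The gain of the upper layers

Let $\mathbf c=(\theta_L\cdots\theta_2)^\top$ and $\Gamma=|\mathbf c|$, with $\mathbf c=1$ if $L=1$. Then $w=\theta_1^\top\mathbf c$ and $\dot\theta_1=-\mathbf c\,\nabla f^\top$. We claim that

$$\Gamma\ge c\,(1+|\theta|)^{L-1}.\tag{S11}$$

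Let $L\ge2$. Differentiation shows that the matrices

$$\theta_{j+1}^\top\theta_{j+1}-\theta_j\theta_j^\top\tag{S12}$$

are constant in time [15], and they are bounded by (A3). Their traces give $|\theta_j|^2=|\theta_L|^2+O(1)$. Induction on $j$ gives

$$(\theta_j\cdots\theta_2)(\theta_j\cdots\theta_2)^\top=(\theta_j\theta_j^\top)^{j-1}+O\big((1+|\theta|)^{2j-4}\big).$$

Taking $j=L$ proves (S11) for large $|\theta|$.

It remains to bound $\Gamma$ away from zero. By (A3), the traces of (S12) give $|\theta_L|^2\ge b_0^2-b_1^2$. If $L\ge3$, then (S12) also gives $\theta_2^\top\theta_2\succeq(b_0^2-b_1^2)I$, and all intermediate layers have the same singular values. Hence $\Gamma^2\ge(b_0^2-b_1^2)^{L-1}$, which completes the proof of (S11).

### C. Decay of the training loss

**Lemma 6.** *Let $\rho=f^{1/p}$ and $\bar\rho=\max(\rho,\sqrt\epsilon)$. For all $t>0$,*

$$\Gamma\ge c\,\bar\rho^{\,-(1-1/L)},\qquad\bar\rho\le C\max\big(t^{-1/(2\phi)},\sqrt\epsilon\big).$$

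*Proof.* Apply (S10) with $\eta$ a large fixed multiple of $\bar\rho^2$. This gives $1+|w|\ge c/\bar\rho$, a bound that is trivial if $\eta>1$. Since $|w|\le|\theta|^L$, the first claim follows from (S11).

The function $\rho$ is bounded and nonincreasing. Fix a large $C_0$, and consider the initial time interval on which $\rho>C_0\sqrt\epsilon$. There, (S9) with $\eta=(\rho/C_0)^2$ reads

$$w\cdot\nabla f\ge c\rho^p-C|\nabla f|/\rho .\tag{S13}$$

By homogeneity, $d|\theta|^2/dt=-2L\,w\cdot\nabla f$. So whenever $|\theta|$ has positive derivative, (S13) gives $|\nabla f|\ge c\rho^{p+1}$. We also have $|\dot\theta|\ge\Gamma|\nabla f|$ and $|\dot\theta|^2=-\dot f$. At those times, (S11) yields

$$\frac d{dt}(1+|\theta|)^L\le C\Gamma|\dot\theta|\le C\,\frac{-\dot f}{|\nabla f|}\le C\frac{d}{dt}\frac1\rho .$$

The last expression is nonnegative, so the outer inequality holds at almost every time in the interval. Integrating it gives $|w|\le C/\rho$.

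Inserting this bound in (S13) shows that $|\nabla f|\ge c\rho^{p+1}$ on the whole interval. Therefore

$$-\frac d{dt}\rho^p\ge\Gamma^2|\nabla f|^2\ge c\rho^{2p+2/L}.$$

This says that $d\rho^{-2\phi}/dt\ge c$, which proves the second claim. ∎

## IV. Passage to the Scaling Limit

### A. Rescaling

Put $\tau=\epsilon^\phi t$, $B=X/\epsilon$ and $\zeta=z/\sqrt\epsilon$. Define

$$\Theta_N=\epsilon^{1/(2L)}\theta,\qquad W_N=\sqrt\epsilon\,w,\qquad f_N=\epsilon^{-p/2}f,$$

$$R_N=\frac r{\sqrt\epsilon}=BW_N-\zeta,\qquad U_N=\epsilon^{-(p-1)/2}u,\qquad P_N=B^*U_N .$$

By the choice of $\phi$, $\Theta_N$ follows the gradient flow of $f_N$ in the time $\tau$. In particular,

$$\dot\Theta_{1,N}=-\mathbf c_NP_N^\top,\qquad\mathbf c_N=(\Theta_{L,N}\cdots\Theta_{2,N})^\top.\tag{S14}$$

Lemma 6 bounds $|\mathbf c_N|$ below on each $[\tau,\infty)$ with $\tau>0$. It follows that

$$\int_\tau^\infty|\dot\Theta_N|^2\le f_N(\tau)\le C\max(\tau^{-p/(2\phi)},1),\qquad\int_\tau^\infty|P_N|^2\le C_\tau .\tag{S15}$$

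Apply the Cauchy–Schwarz inequality on the intervals $[2^{-i-1}\tau,2^{-i}\tau]$ and sum over $i$. This gives

$$|\Theta_N(\tau)-\Theta_N(0)|\le C\tau^{1/(2L\phi)}\qquad(\tau\le1).\tag{S16}$$

Since $\Theta_N(0)\to0$, the paths $\Theta_N$ are bounded and equicontinuous on each $[0,T]$.

An entry of $U_N$ is bounded when the corresponding entry of $R_N$ is at most one in absolute value. So (S2) gives $\|U_N\|_1\le C+\langle R_N,U_N\rangle\le C(1+f_N)$. By (S7),

$$\|U_N\|\le C(1+f_N)+C\epsilon|P_N|.\tag{S17}$$

### B. Compactness

Let $\nu_N$ be the spectral measure of $BB^*$ at $\zeta$, so that $\int(\lambda+y^2)^{-1}d\nu_N=\epsilon S(y\epsilon)$. By Lemma 2, $\nu_N/(1+\lambda)$ converges weakly to $\nu_a/(1+\lambda)$, in probability. Indeed, the integrals of $(1+\lambda)/(\lambda+y^2)$ for rational $y\ge1$ determine a finite measure on the compact space $[0,\infty]$.

For continuous $h$ with $(1+\lambda)h$ bounded, put $J_Nh=h(BB^*)\zeta$. Then

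$$\langle J_Nh,J_Nh'\rangle\to\int hh'\,d\nu_a,\qquad B^*J_Nh\cdot B^*J_Nh'\to\int\lambda hh'\,d\nu_a .\tag{S18}$$

Also $\langle z,J_Nh\rangle=\sqrt\epsilon\int h\,d\nu_N\to0$ and $|X_0^*J_Nh|\le\epsilon|B^*J_Nh|\to0$. So Lemma 3(b) applies to $J_Nh$, with $s=\|h\|$.

Let $\mathcal T$ be the countable set of continuous, compactly supported, piecewise linear functions on $[0,\infty)$ with rational nodes and values. We use Lemma 3(b) only for $h\in\mathcal T$, and in total we use only countably many probabilistic statements. Every subsequence therefore has a further subsequence along which, almost surely, all these limits hold and all the high-probability events eventually occur.

Fix such a realization. It suffices to show that every subsequence has a further one along which $|W_N|^2\to\mathcal E_a$ locally uniformly.

We embed $\mathbb R^N$ in $\mathcal H$ and $\mathbb R^d$ in $\mathcal H_+$ isometrically, in such a way that

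$$J_Nh\to h,\qquad B^*J_Nh\to\sqrt\lambda\,h\qquad\text{in norm}\tag{S19}$$

for all $h$ allowed in (S18). To do so, choose an orthonormal basis $(h_i)$ of $\mathcal H$ in $C_c[0,\infty)$. If $i_N\to\infty$ slowly enough, the Gram–Schmidt procedure changes each of $J_Nh_1,\dots,J_Nh_{i_N}$ by $o(1)$. Complete the result to an orthonormal basis of $\mathbb R^N$, and send its $i$th vector to $h_i$. By (S18), the coordinates and the norm of $J_Nh$ converge, which gives the first limit. The second embedding is built in the same way from a basis of $\mathcal H_+$ in $\sqrt\lambda\,C_c[0,\infty)$.

By (S15)–(S17), the Arzelà–Ascoli theorem and weak compactness, we can pass to a subsequence with the following properties.

1. For $j\ge2$, $\Theta_{j,N}\to\Theta_j$ locally uniformly. Hence $\mathbf c_N\to\mathbf c$ locally uniformly.
2. For every $\tau$, $\Theta_{1,N}\rightharpoonup\Theta_1$ and $|\Theta_{1,N}|^2\to\|\Theta_1\|^2+\Delta(\tau)$. Here $\Delta\ge0$, and $\Delta(\tau)\to0$ as $\tau\to0$ by (S16).
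3. $U_N\rightharpoonup U$ and $P_N\rightharpoonup P$ in $L^2_{\rm loc}((0,\infty);\mathcal H)$.
4. $\epsilon|P_N(\tau)|\to0$ for almost every $\tau$.

Then $W_N\rightharpoonup W=\Theta_1^\top\mathbf c$. The path $W$ is norm continuous and starts at zero. With $R=\sqrt\lambda W-1$, (S19) gives

$$\langle R_N,J_Nh\rangle=W_N\cdot B^*J_Nh-\int h\,d\nu_N\longrightarrow\int Rh\,d\nu_a\qquad(h\in\mathcal T).\tag{S20}$$

Passing to the limit in $P_N\cdot B^*J_Nh=\langle U_N,J_N(\lambda h)\rangle$ and in (S14) gives

$$P=\sqrt\lambda\,U,\qquad\dot\Theta_1=-\mathbf c\otimes P.\tag{S21}$$

It remains to identify $U$ and to show that $\Delta=0$.

### C. A Fenchel inequality for the soft modes

**Lemma 7.** *At every $\tau>0$ where $\epsilon|P_N|\to0$,*

$$\liminf_N\Big(\langle R_N,U_N\rangle-\frac{\|U_N\|^q}{q}\Big)\ge\frac{\|R\|^p}{p}.$$

*Proof.* At such a time, $\|U_N\|$ and $\langle R_N,U_N\rangle$ are bounded, $X^*U_N\to0$, and $\|R_N\|\le C_\tau/\epsilon$.

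Fix $\delta>0$, an integer $\Lambda\ge1$ and $h\in\mathcal T$. Write $R_\mu,U_\mu,H_\mu$ for the entries of $R_N,U_N,J_Nh$, and put $\kappa_\mu=\kappa(z_\mu)$. We claim that, for some $c_\delta>0$ and all large $N$,

$$
\begin{aligned}
(1+\delta)R_\mu U_\mu\ge{}&R_\mu H_\mu-\frac{\kappa_\mu^{1-q}}q|H_\mu|^q+\frac{\kappa_\mu^{1-q}}q\min(|U_\mu|,\Lambda)^q\\
&-|R_\mu H_\mu|\,1\{|H_\mu|>c_\delta\epsilon^{-(p-1)/2}\}.
\end{aligned}\tag{S22}
$$

By (S1), there is $r_0>0$ such that $|r_\mu|\le r_0$ implies

$$(1+\delta)R_\mu U_\mu\ge\frac{\kappa_\mu|R_\mu|^p}{p}+\frac{\kappa_\mu^{1-q}|U_\mu|^q}{q}.$$

For these samples, (S22) follows from Young's inequality.

If $|r_\mu|>r_0$, then (S2) gives $|U_\mu|\ge2c_\delta\epsilon^{-(p-1)/2}$ for some $c_\delta>0$. One half of $R_\mu U_\mu$ then dominates the sum of the first and last terms of (S22). The other half is at least $r_0c_\delta\epsilon^{-p/2}$, which dominates the third term for large $N$. This proves the claim.

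Now average (S22) over $\mu$, and consider the four terms on the right.

- The first tends to $\int Rh\,d\nu_a$, by (S20).
- The second tends to $-\|h\|^q/q$, by Lemma 3(b) and (S5).
- The third equals $\mathbb E[\kappa^{1-q}\min(\|U_N\||G|,\Lambda)^q]/q+o(1)$, by Lemma 4. By (S5), this expression tends to $\|U_N\|^q/q$ as $\Lambda\to\infty$, uniformly for bounded $\|U_N\|$.
- The fourth is at most $C_{\delta,j}\,\epsilon^{j(p-1)/2}\|R_N\|\,\|J_Nh\|_{2j+2}^{j+1}$ in absolute value. By Lemma 3(b), this tends to zero for an integer $j$ with $j(p-1)>2$.

Let $N\to\infty$, then $\Lambda\to\infty$ and $\delta\to0$. The lower limit in the lemma is thus at least $\int Rh\,d\nu_a-\|h\|^q/q$. The supremum of this quantity over $\mathcal T$ is $\|R\|^p/p$. ∎

Lemma 7 and (S15) give

$$\|R(\tau)\|^p\le C\max(\tau^{-p/(2\phi)},1)\tag{S23}$$

for almost every $\tau$. By lower semicontinuity, this holds for every $\tau>0$.

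To integrate Lemma 7 over $[\tau_1,\tau_2]\subset(0,\infty)$, put $\tilde U_N=U_N1\{\epsilon|P_N|\le1\}$. By (S17), $\tilde U_N$ is uniformly bounded on this interval, and $\tilde U_N-U_N\to0$ in $L^2$. At almost every time, $\tilde U_N=U_N$ for large $N$. Fatou's lemma and weak lower semicontinuity of $\int\|\tilde U_N\|^q$ now give

$$\liminf_N\int_{\tau_1}^{\tau_2}\langle R_N,U_N\rangle\ge\int_{\tau_1}^{\tau_2}\Big(\frac{\|R\|^p}p+\frac{\|U\|^q}q\Big).\tag{S24}$$

### D. Identification of the limit

Let $h_*=1/(1+\lambda)$, so that $\zeta=J_Nh_*+BB^*J_Nh_*$. By (S14),

$$\langle R_N,U_N\rangle=-\frac12\frac d{d\tau}|\Theta_{1,N}|^2-\langle J_Nh_*,U_N\rangle-B^*J_Nh_*\cdot P_N .$$

By (S21), the limit fields obey the corresponding identity

$$\langle R,U\rangle=-\frac12\frac d{d\tau}\|\Theta_1\|^2-\langle h_*,U\rangle-\langle\sqrt\lambda\,h_*,P\rangle .$$

Integrate both identities over $[\tau_1,\tau_2]$. The last two terms converge by (S19) and weak convergence. Comparison with (S24) yields

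$$\frac{\Delta(\tau_2)}2+\int_{\tau_1}^{\tau_2}\Big(\frac{\|R\|^p}p+\frac{\|U\|^q}q-\langle R,U\rangle\Big)\le\frac{\Delta(\tau_1)}2 .$$

Both terms on the left are nonnegative, and the right side vanishes as $\tau_1\to0$. Hence $\Delta\equiv0$, so $\Theta_{1,N}$ and $W_N$ converge in norm. Moreover, Young's inequality is an equality at almost every time, which means that

$$U=\|R\|^{p-2}R.\tag{S25}$$

If $L=1$, then (S21) and (S25) are Eq. (4), with $V=W$.

If $L\ge2$, the conserved matrices (S12) vanish in the rescaled limit. Norm convergence gives $\Theta_{j+1}^\top\Theta_{j+1}=\Theta_j\Theta_j^\top$. Since $\Theta_L$ is a row vector, descending induction shows that all layers have rank at most one, equal norms and matching singular vectors.

For $\tau>0$ we have $W\ne0$, by (S23). Therefore

$$\Theta_1=\mathbf e\otimes V,\qquad\mathbf c=\|V\|^{L-1}\mathbf e,\qquad W=\|V\|^{L-1}V,$$

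where $\mathbf e=\mathbf c/|\mathbf c|$ and $V=\Theta_1^\top\mathbf e$. These are locally absolutely continuous by (S15). Since $\mathbf e\cdot\dot{\mathbf e}=0$, (S21) gives

$$\dot V=-\|V\|^{L-1}\sqrt\lambda\,U .$$

With (S25), this is Eq. (4).

In both cases, (S16) and (S23) show that $V$ is a solution in the sense of the main text. This proves existence. By the uniqueness proved in the End Matter, the limit does not depend on the subsequence or the realization. Thus $|W_N(\tau)|^2\to\mathcal E_a(\tau)$ for every $\tau$, and equicontinuity makes the convergence uniform on $[0,T]$. This completes the proof of Theorem 1. ∎
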